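# A Short Proof That Saturation Inverts Relative θ-Subsumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Idestam-Almquist (1997) showed that the saturation of a full clause is its least general relative θ-subsumer, and hence that a least general generalization of saturations is a relative least general generalization. We give a shorter proof. Apart from the lifting lemma it needs one lemma, proved in a few lines, and it uses no completeness theorem. It covers tautologies and examples implied by the theory, which Yamamoto's related theorem excludes. We also show that the original statement needs two corrections, concerning factors and infinite saturations, and we determine exactly which infinite clauses are relative θ-subsumers.

**Keywords:** saturation, relative θ-subsumption, RLGG, full clauses

## 1. Introduction

A basic task in inductive logic programming is to generalize example clauses in the presence of a background theory. Plotkin (1971) made this task precise through relative θ-subsumption. Saturation (Rouveirol, 1990) reduces it to generalization without a theory, by first adding to each example the literals that the theory can resolve away. For full clauses the reduction is the main result of Idestam-Almquist (1997, Theorems 3 and 4), and this is the result we reprove.

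Our proof works with *instances* of derivable clauses. On instances a resolution step is a propositional operation, so unifiers appear only in the lifting lemma. We obtain a single equivalence, from which both of the original theorems follow.

We use the standard notions of resolution theorem proving (Chang & Lee, 1973), in a countable language. As in the original paper, a *clause* is a possibly infinite set of literals, while a *theory* consists of finitely many finite clauses. A substitution may bind infinitely many variables. The complement of a literal $L$ is written $\bar L$.

The original result is stated under the *variable assumption*: in the clauses of the derivations considered, and in their factors, no variable is confined to one literal. We use only the consequence that the unit clauses collected by saturation are ground.

Section 2 contains the definitions. In Section 3 we discuss the earlier proofs and the two corrections. The theorems are stated in Section 4, and Section 5 concludes. All proofs are in the appendix.

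## 2. Relative generalization and saturation

**Definition.** A clause $C$ *θ-subsumes* a clause $E$, written $C \preceq E$, if $C\theta \subseteq E$ for some substitution $\theta$. A clause $G$ is a *least general generalization* (LGG) of $\{E_1,\dots,E_n\}$ if it θ-subsumes every $E_i$ and is θ-subsumed by every clause that does so.

**Definition.** A *factor* of $C$ is a clause $C\gamma$, where $\gamma$ is a most general unifier (mgu) of a subset of $C$. Let $C\gamma$ and $D\mu$ be variable-disjoint factors of $C$ and $D$, let $A \in C\gamma$ and $B \in D\mu$, and let $\theta$ be an mgu of $\{A,\bar B\}$. Then
$$((C\gamma-\{A\})\cup(D\mu-\{B\}))\theta$$
is a *resolvent* of $C$ and $D$. The clauses *derivable* from a set $S$ are those obtained from its members by finitely many resolution steps.

**Definition.** A *C-derivation* of $R$ from a clause $C$ and a theory $T$ is a sequence $C=R_0,R_1,\dots,R_m=R$, with $m\ge 0$, in which each $R_{j+1}$ is a resolvent of $R_j$ and a clause derivable from $T$.

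This sequence is the branch from $C$ to the root in the tree of the original definition.

**Definition.** A clause $C$ is a *relative θ-subsumer* of $E$ w.r.t. $T$, written $C \preceq_T E$, if some $R \preceq E$ has a C-derivation from $C$ and $T$. It is a *relative generalization* of $\{E_1,\dots,E_n\}$ if $C\preceq_T E_i$ for every $i$. A *relative least general generalization* (RLGG) is a relative generalization that is θ-subsumed by all relative generalizations.

**Definition.** Let $\sigma$ replace the variables of $E$ by distinct *Skolem constants* from outside the language, and let $\sigma^{-1}$ replace these constants by the variables again. Put $\bar E=\{\{\bar L\sigma\} \mid L\in E\}$. The *saturation* of $E$ w.r.t. $T$ is
$$F=\{L \mid \{\bar L\} \text{ is a factor of a clause derivable from } T\cup\bar E\}\,\sigma^{-1}.$$

A unit clause is a factor of itself, so every derivable unit clause contributes to $F$. In particular $E\subseteq F$.

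## 3. Earlier proofs

Muggleton (1991) related RLGGs to LGGs for Horn clauses, using V-operators. Idestam-Almquist (1997) showed that these operators do not suffice for full clauses, and proved the result for saturation by means of four lemmas. His Lemma 1 resolves away the added literals one at a time. His Lemmas 2 and 3 invert a resolution step and a C-derivation. His Lemma 4 transfers a C-derivation to a more general starting clause.

We keep the ideas of removing one literal at a time and of following a C-derivation backwards. One step of his Lemma 1 is asserted without proof: that behind each unit clause derivable from $T\cup\bar E$ there is a suitable clause derivable from $T$ alone. Our Lemma 2 proves this.

Yamamoto (1997) proved the corresponding equivalence for Muggleton's (1995) inverse entailment, where the added literals are defined by entailment from $T\cup\bar E$. His proof develops a semantics for consistent clausal theories and shows that SB-resolution is complete for it. One can also obtain the clause derivable from $T$ by the subsumption theorem (Lee, 1967; Nienhuys-Cheng & de Wolf, 1997), which says that every non-tautological finite clause implied by $T$ is θ-subsumed by a clause derivable from $T$. Both routes rest on a completeness theorem, and both need $T\cup\bar E$ to be consistent.

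**Example.** Let $T=\{\{p\},\{\neg q,r\}\}$ and $E=\{p,\neg q\}$. Then $T\cup\bar E$ entails every literal, but the saturation is only $\{p,\neg q,\neg p,\neg r\}$. Applied to $E\cup\{r\}$, the subsumption theorem may return $\{p\}$, which is of no use for resolving away $\neg r$. □

The original statement says that $F\preceq_T E$, and that every relative θ-subsumer of $E$ θ-subsumes $F$. Read literally, each half has a counterexample satisfying the variable assumption.

First, the original definition of saturation mentions only derivable unit clauses. Unit factors must be counted too, as they tacitly are in the proof of the original Lemma 2.

**Example.** Let $T=\{\{p(x,a),p(a,x)\}\}$ and $E=\{q\}$. No resolution step applies to $T\cup\bar E$, so without unit factors the saturation would be $\{q\}$. The clause $\{q,\neg p(a,a)\}$ does not θ-subsume $\{q\}$, although it resolves with the clause of $T$ to give $E$. □

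Second, $F\preceq_T E$ can fail when saturation adds infinitely many literals. The original proof is an induction on the number of added literals, and does not reach this case.

**Example.** Let $T=\{(q(f(x))\leftarrow q(x))\}$ and $E=(p\leftarrow q(a))$. Then
$$F=\{p,\neg q(a),\neg q(f(a)),\neg q(f(f(a))),\dots\}.$$
A resolution step removes at most one ground literal from each parent. Hence every clause in a C-derivation from $F$ has infinitely many ground literals, and cannot θ-subsume $E$. So $F\not\preceq_T E$, and the LGG $F$ of $\{F\}$ is not an RLGG of $\{E\}$. □

## 4. Relative generalization using instances and cuts

**Definition.** We write $S\Vdash K$ if $K$ is an instance of a clause derivable from $S$. We write $(C,T)\Vdash K$ if $K$ is an instance of a clause that has a C-derivation from $C$ and $T$.

**Definition.** If $L\in X$ and $\bar L\in Y$, the *cut* of $X$ and $Y$ on $L$ is $(X-\{L\})\cup(Y-\{\bar L\})$.

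Suppose that $E$ is ground. The key fact (Lemma 2) is that for each added literal $L\in F-E$ there is a clause $D$ with
$$T\Vdash D \quad\text{and}\quad \bar L\in D\subseteq E\cup\{\bar L\}.$$
A cut with $D$ removes $L$ and brings in only literals of $E$. The added literals can therefore be removed independently, in any order.

**Example.** We take a propositional version of an example in the original paper. Let $T=\{(p,q\leftarrow s),(p\leftarrow q),(q\leftarrow p)\}$ and $E=(r\leftarrow s)$. Then $F=(r\leftarrow s,p,q)$. The clauses $D$ for $\neg p$ and $\neg q$ are $(p\leftarrow s)$ and $(q\leftarrow s)$, and two cuts turn $F$ into $E$. □

**Theorem 1 (Characterization of relative θ-subsumers).** *Let $C$ and $E$ be clauses, $T$ a theory, and $F$ the saturation of $E$ w.r.t. $T$. Under the variable assumption, $C\preceq_T E$ if and only if $C$ has an instance $X\subseteq F$ with $X-E$ finite.*

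Thus every relative θ-subsumer of $E$, finite or not, θ-subsumes $F$. Every finite subset of $F$ is a relative θ-subsumer of $E$, and so is $F$ itself when $F-E$ is finite. This is the original Theorem 3 with the corrections of Section 3. Since the condition is necessary as well as sufficient, taking $C=F$ gives $F\preceq_T E$ in every case in which it is true.

**Theorem 2 (RLGGs from saturations).** *Let $F_1,\dots,F_n$ be the saturations of $E_1,\dots,E_n$ w.r.t. a theory $T$, and let $G$ be an LGG of $\{F_1,\dots,F_n\}$. Under the variable assumption, the following hold for $\{E_1,\dots,E_n\}$ w.r.t. $T$.*

a) *Every relative generalization θ-subsumes $G$, and every finite subset of $G$ is a relative generalization.*

b) *If $G$ is finite, or every $F_i-E_i$ is finite, then $G$ is an RLGG.*

c) *If the $E_i$ are finite and any RLGG exists, finite or infinite, then $G$ is an RLGG.*

Parts a) and b) are the corrected form of the original Theorem 4. Part c) is a supplement. It shows that for finite examples the original conclusion fails only when there is no RLGG to be found.

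## 5. Concluding remarks

We have derived the completeness of saturation from the lifting lemma and one lemma about cuts. Inverting a C-derivation takes one paragraph. The transfer of C-derivations to more general clauses is no longer needed, because Theorem 1 applies directly to the LGG. Since the argument never refers to models, inconsistency of $T\cup\bar E$ needs no separate treatment.

The variable assumption serves only to identify the saturation with the set (1) in the appendix. If $E$ is ground and $F$ is defined by (1), the same proof gives Theorem 1 for every theory.

## Appendix

Lemma 1 is the lifting lemma (Robinson, 1965) together with its easy counterpart, and we include the usual proof. Theorem 1 is proved from Lemmas 1 and 2, and Theorem 2 from Theorem 1.

**Lemma 1 (Lifting).** *Let $C$ and $D$ be clauses.*

a) *Every instance of a resolvent of $C$ and $D$ has the form $X\cup Y$, where, for some literal $L$, $X\cup\{L\}$ is an instance of $C$ and $Y\cup\{\bar L\}$ is an instance of $D$.*

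b) *Every cut of an instance of $C$ and an instance of $D$ is an instance of a resolvent of $C$ and $D$.*

**Proof:** a) Let $R\rho$ be the instance, with $R$ written as in the definition of a resolvent. Take $X=(C\gamma-\{A\})\theta\rho$, $Y=(D\mu-\{B\})\theta\rho$ and $L=A\theta\rho$.

b) Consider the cut of $C\alpha$ and $D\beta$ on $L$. Let $\gamma$ be an mgu of all the literals of $C$ that $\alpha$ sends to $L$, and $\mu$ an mgu of all the literals of $D$ that $\beta$ sends to $\bar L$. Rename so that $C\gamma$ and $D\mu$ are variable-disjoint. Then a single substitution $\delta$ sends $C\gamma$ to $C\alpha$ and $D\mu$ to $D\beta$, with exactly one $A\in C\gamma$ going to $L$ and exactly one $B\in D\mu$ going to $\bar L$. Write $\delta=\theta\rho$, where $\theta$ is an mgu of $\{A,\bar B\}$. Then $\rho$ sends the resulting resolvent to the cut. □

For infinite clauses, part b) uses the fact that an infinite unifiable set has an mgu. We verify this in a note at the end.

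By part b), the clauses $K$ with $S\Vdash K$ are closed under cuts. Likewise, if $(C,T)\Vdash X$ and $T\Vdash D$, then $(C,T)\Vdash Z$ for every cut $Z$ of $X$ and $D$.

The next lemma adapts a device familiar from completeness proofs, that of restoring deleted literals to a derivation (Anderson & Bledsoe, 1970). Here we also keep one chosen literal $M$, which is what makes consistency unnecessary.

**Lemma 2.** *Let $E$ be ground. If $T\cup\bar E\Vdash K$, $M\in K$ and $\bar M\notin E$, then there is a clause $D$ with $T\Vdash D$ and $M\in D\subseteq K\cup E$.*

**Proof:** We use induction on the number of resolution steps deriving the clause of which $K$ is an instance. If there are none, that clause is not in $\bar E$, because $\bar M\notin E$. So it is in $T$, and we take $D=K$.

Otherwise Lemma 1a gives $K=X\cup Y$, where the induction hypothesis applies to $X\cup\{L\}$ and $Y\cup\{\bar L\}$. By symmetry let $M\in X$. We obtain $T\Vdash D_1$ with
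$$M\in D_1\subseteq K\cup E\cup\{L\}.$$
If $D_1\subseteq K\cup E$, we take $D=D_1$. If not, then $L\in D_1$ and $L\notin K\cup E$. As $L\notin E$, the hypothesis applied to the literal $\bar L$ of $Y\cup\{\bar L\}$ gives $T\Vdash D_2$ with
$$\bar L\in D_2\subseteq K\cup E\cup\{\bar L\}.$$
Let $D$ be the cut of $D_1$ and $D_2$ on $L$. Then $T\Vdash D$ and $D\subseteq K\cup E$. Finally $M\in D$, because $L\notin K$ implies $M\ne L$. □

**Proof of Theorem 1:** *Reduction to ground $E$.* A unit instance of a clause derivable from $T\cup\bar E$ is an instance of a unit factor of that clause. By the variable assumption this factor is ground, so the two are equal. Hence $F\sigma=\{L\mid T\cup\bar E\Vdash\{\bar L\}\}$.

Since mgus introduce no new constants, no Skolem constant occurs in a C-derivation from $C$ and $T$. The instances of each clause in it, including $C$, are therefore closed under both $\sigma$ and $\sigma^{-1}$. So neither side of the equivalence changes if we replace $E$ and $F$ by $E\sigma$ and $F\sigma$. We may thus assume that $E$ is ground and
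$$F=\{L\mid T\cup\bar E\Vdash\{\bar L\}\}. \tag{1}$$
Call a clause $X$ *good* if $X\subseteq F$ and $X-E$ is finite.

*If.* Suppose that $C$ has a good instance. Among the good clauses $X$ with $(C,T)\Vdash X$, choose one with $X-E$ of least size. Suppose that $L\in X-E$. By (1) and Lemma 2, applied to $K=\{\bar L\}$, there is a clause $D$ with $T\Vdash D$ and $\bar L\in D\subseteq E\cup\{\bar L\}$. The cut of $X$ and $D$ on $L$ is good and has one literal fewer outside $E$, which contradicts the choice of $X$. So $X\subseteq E$, and $C\preceq_T E$.

*Only if.* Let $C=R_0,\dots,R_m$ be a C-derivation with $R_m\preceq E$. Then $R_m$ has a good instance. It suffices to show that if $R_{j+1}$ has one, then so has $R_j$. By Lemma 1a, write the good instance of $R_{j+1}$ as $X\cup Y$, where $X\cup\{L\}$ is an instance of $R_j$ and $T\Vdash Y\cup\{\bar L\}$. The set $Y$ is finite, since the clauses of $T$ are. By (1), $T\cup\bar E\Vdash\{\bar N\}$ for each $N\in Y-\{\bar L\}$. Cutting $Y\cup\{\bar L\}$ with these unit clauses in turn gives $T\cup\bar E\Vdash\{\bar L\}$. Hence $L\in F$, and $X\cup\{L\}$ is good. □

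**Proof of Theorem 2:** a) By Theorem 1, a relative generalization θ-subsumes every $F_i$, and hence θ-subsumes $G$. Choose $\theta_i$ with $G\theta_i\subseteq F_i$. For a finite $G'\subseteq G$, the instance $G'\theta_i$ is finite, so $G'\preceq_T E_i$ by Theorem 1.

b) In either case every $G\theta_i-E_i$ is finite, so $G\preceq_T E_i$ by Theorem 1. By a), $G$ is an RLGG.

c) By b) we may assume that $G=\{L_1,L_2,\dots\}$ is infinite. Let $H$ be an RLGG and fix $i$. As $E_i$ is finite, Theorem 1 gives a finite instance $X\subseteq F_i$ of $H$. By a), $\{L_1,\dots,L_k\}\preceq H\preceq X$ for every $k$. So the substitutions on the variables of $L_1,\dots,L_k$ that send these literals into $X$ form a finite nonempty set. Ordered by extension, these sets are the levels of a tree, and König's lemma gives a substitution $\theta$ with $G\theta\subseteq X$. By Theorem 1, $G\preceq_T E_i$. By a), $G$ is an RLGG. □

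**Note on infinite unifiable sets.** The anti-unification of Plotkin (1970) and Reynolds (1970) gives an mgu for any unifiable set $\Gamma$ of literals. Let $U$ be the set of all unifiers of $\Gamma$. For a family of terms $(t_\theta)_{\theta\in U}$, define a term $[t_\theta]$ recursively. If all $t_\theta$ have the form $f(t^1_\theta,\dots,t^k_\theta)$ with the same $f$, where $k\ge 0$, put $[t_\theta]=f([t^1_\theta],\dots,[t^k_\theta])$. Otherwise let $[t_\theta]$ be a variable reserved for that family.

Put $x\gamma=[x\theta]$ for each variable $x$, which requires only countably many reserved variables. By induction on terms, $t\gamma=[t\theta]$ for every term $t$, so $\gamma$ unifies $\Gamma$. Each $\theta\in U$ equals $\gamma$ followed by the substitution that sends each reserved variable to the $\theta$-th member of its family. Hence $\gamma$ is an mgu.
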